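# WEAK RECOVERY OF SINGULAR SUBSPACES WITH A SMALL GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Zhang (Ann. Statist. 46 (2018), 60–89) and Ren (J. Math. Inequal. 15 (2021), 143–150) show that an $r$-dimensional singular subspace cannot be estimated accurately over their perturbation class once the noise-to-gap ratio $\kappa=(z_{12}\wedge z_{21})^2/(\alpha^2-\beta^2)$ reaches $1$. We ask how much of the subspace can still be recovered, as measured by the overlap, that is, the sum of the squared cosines of the principal angles. Suppose that $\kappa\geqslant2$, that $z_{12}\leqslant z_{21}\wedge\alpha$, and that both matrix dimensions exceed a constant multiple of $r\ln\kappa$. We prove that, up to powers of $\ln\kappa$, the best worst-case overlap of a deterministic estimator is $1+r\exp(-\sqrt{2\ln\varphi\,\ln\kappa})$, where $\varphi$ is the golden ratio. For the truncated SVD the same formula holds with $2$ in place of $\varphi$. Hence the SVD is not rate-optimal for the overlap.

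*Mathematics subject classification:* 15A18, 15A42, 62C20.

*Keywords and phrases:* Singular subspace, weak recovery, minimax bounds, $\sin\Theta$ distance, unitarily invariant norm.

## 1. Introduction

We first fix notation. Matrices are real or complex, $a\wedge b=\min(a,b)$, and $a\lesssim b$ means that $a\leqslant cb$ for an absolute constant $c$. The set of $p\times r$ matrices with orthonormal columns is $\mathbb O_{p,r}$, and $\mathbb P$ denotes an orthogonal projection. We write $|x|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|$ for the spectral norm, the Frobenius norm and an arbitrary unitarily invariant norm.

One observes $\hat X=X+Z$ of size $p_1\times p_2$, and $r\leqslant\frac12(p_1\wedge p_2)$ throughout. Let $U$ and $V$ hold the leading $r$ left and right singular vectors of $X$, with orthonormal complements $U_\perp$ and $V_\perp$. Let $\hat V$ hold the leading $r$ right singular vectors of $\hat X$, with ties broken arbitrarily. Cai and Zhang [3] study the class $\mathscr F$ of pairs $(X,Z)$ with

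$$\sigma_r(U^H\hat XV)\geqslant\alpha,\quad \|U_\perp^H\hat XV_\perp\|_2\leqslant\beta,\quad \|U^HZV_\perp\|_2\leqslant z_{12},\quad \|U_\perp^HZV\|_2\leqslant z_{21}.$$

An estimator $\tilde V\in\mathbb O_{p_2,r}$ is a deterministic function of $\hat X$, which may depend on the parameters of $\mathscr F$. The diagonal matrix of principal angles between $V$ and $\tilde V$ is $\Theta(V,\tilde V)$. The known results divide the parameters into two regimes.

**THEOREM 1.** ([3]) *If $\alpha^2>\beta^2+z_{12}^2\wedge z_{21}^2$, then on $\mathscr F$*

$$\|\sin\Theta(V,\hat V)\|_2\leqslant\frac{\alpha z_{12}+\beta z_{21}}{\alpha^2-\beta^2-z_{12}^2\wedge z_{21}^2}\wedge1 .$$

*If $\alpha^2>\beta^2+z_{12}^2+z_{21}^2$, no estimator improves this bound by a factor larger than $8\sqrt{10}$.*

**THEOREM 2.** ([7]; [3] for the spectral norm) *If $\alpha^2\leqslant\beta^2+z_{12}^2\wedge z_{21}^2$, then*

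$$\inf_{\tilde V}\sup_{\mathscr F}\|\sin\Theta(V,\tilde V)\|\geqslant\frac1{2\sqrt2}\|I_r\|.$$

An estimator orthogonal to $V$ has loss $\|I_r\|$. So Theorem 2 gives the order of the risk, but it does not say whether any estimator does better than being orthogonal to the truth. We ask whether one does, and by how much.

**DEFINITION 1.** The *overlap* of $V$ and $\tilde V$ is $\omega(V,\tilde V)=\|V^H\tilde V\|_F^2=r-\|\sin\Theta(V,\tilde V)\|_F^2$. Put

$$\Omega=\sup_{\tilde V}\inf_{\mathscr F}\omega(V,\tilde V),\qquad \Omega_{\rm svd}=\inf_{\mathscr F}\omega(V,\hat V).$$

If $\alpha\leqslant\beta$, then $\Omega=0$, because $\hat X=\beta I_{2r}\oplus0$ is compatible with every $r$-dimensional subspace of the first $2r$ coordinates. We assume

$$0\leqslant\beta<\alpha,\qquad z_{12}\leqslant z_{21}\wedge\alpha,\qquad \kappa:=\frac{z_{12}^2}{\alpha^2-\beta^2}\geqslant2. \tag{1}$$

The closest earlier results concern off-diagonal perturbations of Hermitian matrices. The a priori $\tan\Theta$ theorem of Albeverio and Motovilov [1] has symmetric-norm versions in [2]. Applied to the Hermitian dilation of $\hat X$, it requires $\max(z_{12},z_{21})^2<2\alpha(\alpha-\beta)$, which forces $\kappa<2$. The $\tan2\Theta$ theorem of Davis and Kahan [4] allows noise of any size. It gives $\omega(V,\hat V)\geqslant r/2$ in the special case where $\hat X$ is positive semidefinite and $U=V$. The Schatten-norm bound of [6] involves the whole of $Z$ and gives no uniform information on $\mathscr F$.

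Let $\varphi=(1+\sqrt5)/2$, and for $\rho>1$ put

$$\Psi_\rho=\exp\left(-\sqrt{2\ln\rho\,\ln\kappa}\right)=\rho^{-\sqrt{2\log_\rho\kappa}}.$$

The first new result shows that the fraction of $V$ retained by the SVD decays more slowly than every power of $\kappa$.

**THEOREM 3.** *Assume (1) and $p_1\geqslant3r$. Then*

$$1+r\Psi_2\ \lesssim\ \Omega_{\rm svd}\ \lesssim\ \sqrt{\ln\kappa}\,(1+r\Psi_2).$$

The second shows that for the best estimator the base $2$ is replaced by $\varphi$.

**THEOREM 4.** *Assume (1). There is an absolute constant $c_0$ such that the following hold.*

*(i) $\Omega\gtrsim1+r\Psi_\varphi/\ln^2\kappa$.*

*(ii) If $p_1\wedge p_2\geqslant c_0\,r\ln\kappa$, then $\Omega\lesssim\sqrt{\ln\kappa}\,(1+r\Psi_\varphi)$.*

*(iii) If $p_2=2r$, then $\Omega\gtrsim r/\ln^2\kappa$.*

The estimators in (i) and (iii) select $r$ of the leading $2r$ right singular vectors of $\hat X$, according to the singular values.

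**REMARK 1.** We have $\sqrt{2\ln2}\approx1.177$ and $\sqrt{2\ln\varphi}\approx0.981$. Under the assumptions of Theorem 3 and for $r\geqslant1/\Psi_2$, it follows that

$$\Omega/\Omega_{\rm svd}\gtrsim(\ln\kappa)^{-5/2}e^{0.19\sqrt{\ln\kappa}}\longrightarrow\infty\qquad(\kappa\to\infty).$$

So the SVD is not rate-optimal for the overlap, although the separation appears only for very large $\kappa$. Part (iii) shows that (ii) needs a condition on the dimensions.

**REMARK 2.** Averaging over permutations of the angles gives $\|\sin\Theta\|\geqslant\frac1r\operatorname{tr}(\sin\Theta)\|I_r\|$. Also $r-\omega\leqslant\operatorname{tr}\sin\Theta\leqslant r-\omega/2$. Hence

$$\inf_{\tilde V}\sup_{\mathscr F}\|\sin\Theta(V,\tilde V)\|\geqslant\Big(1-\frac\Omega r\Big)\|I_r\|$$

in every unitarily invariant norm. In the Schatten $q$-norm, $1\leqslant q<\infty$, the left side is at most $(1-\frac{\Omega}{2qr})\|I_r\|$. Thus, under the assumptions of Theorem 4(ii), the best constant in Theorem 2 tends to $1$ as $r,\kappa\to\infty$. For these Schatten norms, Theorem 4 gives the rate up to powers of $\ln\kappa$.

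**REMARK 3.** We do not determine the exact powers of $\ln\kappa$, the rate in intermediate dimensions, or the rate when $z_{12}>z_{21}\wedge\alpha$.

## 2. Proof of Theorem 3

Write $z=z_{12}$, $\Delta=\alpha^2-\beta^2$, and $H[x]=x^HHx$ for Hermitian $H$. Fix $(X,Z)\in\mathscr F$, and let $\mathcal V,\hat{\mathcal V}$ be the column spaces of $V,\hat V$. In the bases $[U\ U_\perp]$ and $[V\ V_\perp]$,

$$\hat X=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad\sigma_r(A)\geqslant\alpha,\quad\|B\|_2\leqslant z,\quad\|D\|_2\leqslant\beta.$$

Let $G=\hat X^H\hat X$ have eigenvalues $\lambda_1\geqslant\lambda_2\geqslant\cdots$ and orthonormal eigenvectors $\hat v_j$, the first $r$ of which form $\hat V$. The min–max principle, applied to $\mathcal V$, $\mathcal V^\perp$ and $\ker B\subset\mathcal V^\perp$, gives

$$\lambda_r\geqslant\alpha^2,\qquad\lambda_{r+1}\leqslant\beta^2+z^2,\qquad\lambda_j\leqslant\beta^2\quad(j>2r). \tag{2}$$

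Put $t=\max(\lambda_{r+1},\beta^2)$ and $h=t-\beta^2\in[0,z^2]$. Split $G-tI=P-Q$ into its positive and negative parts. Then $P$ vanishes on $\hat{\mathcal V}^\perp$, $Q$ vanishes on $\hat{\mathcal V}$, and

$$Q[x]\leqslant P[x]+h|x|^2\quad(x\in\mathcal V),\qquad P[y]\leqslant Q[y]+z^2|y|^2\quad(y\in\mathcal V^\perp). \tag{3}$$

All our lower bounds for the overlap rest on the following proposition.

**PROPOSITION 1.** *Let $\mathcal S\subset\mathcal V$ and $\mathcal T\subset\mathcal V^\perp$ be nonzero subspaces with $\dim\mathcal S+\dim\mathcal T>r$. Then there are unit vectors $x\in\mathcal S$ and $y\in\mathcal T$ such that*

$$Q[x]+P[y]+2\Delta\leqslant6\,(P[x]+Q[y]). \tag{4}$$

*Proof.* Either $B$ annihilates a nonzero vector of $\mathcal T$, or the subspaces $A\mathcal S$ and $B\mathcal T$ of an $r$-dimensional space meet nontrivially. In both cases there are unit vectors $x\in\mathcal S$, $y\in\mathcal T$ with $By$ a multiple of $Ax$. Put $b=|By|\leqslant\alpha$ and $c=|Cx|$. Then

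$$|y^HGx|\geqslant|Ax|\,b-c\,|Dy|\geqslant\alpha(b-c).$$

Therefore

$$G[y]-G[x]+\Delta\leqslant b^2-c^2\leqslant2\alpha\max(b-c,0)\leqslant2|y^HGx|.$$

Since $x$ and $y$ are orthonormal, we may replace $G$ by $P-Q$ here. The Cauchy–Schwarz inequality then gives

$$\begin{aligned}P[y]-Q[y]-P[x]+Q[x]+\Delta&\leqslant2\sqrt{P[x]P[y]}+2\sqrt{Q[x]Q[y]}\\&\leqslant2P[x]+\tfrac12P[y]+\tfrac12Q[x]+2Q[y].\end{aligned}$$

This is (4). $\square$

Next we turn (4) into inequalities between counting functions. For $u,\varepsilon>0$, define the following.

- $\mathcal E(u)\subset\hat{\mathcal V}$ is the span of the $\hat v_j$ with $\lambda_j>t+u$, and $N(u)=\dim\mathcal E(u)$.
- $\mathcal L(u)\subset\mathcal V$ is the spectral subspace of the compression of $Q$ to $\mathcal V$ for the eigenvalues greater than $u$, and $n(u)=\dim\mathcal L(u)$.
- $\mathcal M(u)$ is the span of the $\hat v_j$ with $|\lambda_j-t|\leqslant u$, and $M(u)=2r-\dim\mathcal M(u)$.
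- $g(\varepsilon)$ is the number of principal angles $\theta$ between $V$ and $\hat V$ with $\cos^2\theta>\varepsilon$.

These four functions are nonincreasing. With $\omega=\omega(V,\hat V)$, we have $g(\varepsilon)\leqslant\omega/\varepsilon$.

**LEMMA 1.** *Let $u>0$, $0<\varepsilon\leqslant1/4$ and $s=N(u)+n(u)+2g(\varepsilon)$.*

*(a) $N(36\varepsilon u)\leqslant s$ and $n(36\varepsilon u)\leqslant s$. If $9\varepsilon u<\Delta$, then $r\leqslant s$.*

*(b) $n(h+\varepsilon u)\leqslant N(u)+g(\varepsilon)$.*

*(c) $M(144\varepsilon u)\leqslant3s$.*

*(d) $N(3z^2)\leqslant g(1/4)$ and $n(3z^2)\leqslant g(1/4)$.*

*Proof.* Let $\mathcal V_\varepsilon\subset\mathcal V$ and $\hat{\mathcal V}_\varepsilon\subset\hat{\mathcal V}$ be spanned by the principal vectors with $\cos^2\theta\leqslant\varepsilon$. Both have dimension $r-g(\varepsilon)$. The projection $\mathbb P_{\hat V}$ maps $\mathcal V_\varepsilon$ into $\hat{\mathcal V}_\varepsilon$, and $\mathbb P_V$ maps $\hat{\mathcal V}_\varepsilon$ into $\mathcal V_\varepsilon$, each with norm at most $\sqrt\varepsilon$. Put

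$$\mathcal S=\mathcal V_\varepsilon\cap\mathcal E(u)^\perp,\qquad\mathcal W=\{e\in\hat{\mathcal V}_\varepsilon:\mathbb P_Ve\perp\mathcal L(u)\},\qquad\mathcal T=(I-\mathbb P_V)\mathcal W.$$

The codimension of $\mathcal S$ in $\mathcal V$ is at most $N(u)+g(\varepsilon)$. That of $\mathcal W$ in $\hat{\mathcal V}$ is at most $n(u)+g(\varepsilon)$. For $x\in\mathcal S$,

$$P[x]\leqslant u|\mathbb P_{\hat V}x|^2\leqslant\varepsilon u|x|^2. \tag{5}$$

For $e\in\mathcal W$ and $y=e-\mathbb P_Ve$ we have $e^Hy=|y|^2\geqslant|e|^2/2$. In particular $e\mapsto y$ is injective. Since $Qe=0$,

$$Q[y]=Q[\mathbb P_Ve]\leqslant\varepsilon u|e|^2\leqslant2\varepsilon u|y|^2.$$

So the right side of (4) is at most $18\varepsilon u$ for unit vectors $x\in\mathcal S$, $y\in\mathcal T$.

(a) If moreover $0\ne e\in\mathcal E(36\varepsilon u)$, then $P[y]\geqslant36\varepsilon u\,|e^Hy|^2/|e|^2\geqslant18\varepsilon u|y|^2$. Hence (4) fails for all unit vectors of the pair

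$$\big(\mathcal S,\ (I-\mathbb P_V)(\mathcal W\cap\mathcal E(36\varepsilon u))\big).$$

It also fails on the pair $(\mathcal S\cap\mathcal L(36\varepsilon u),\mathcal T)$, and on $(\mathcal S,\mathcal T)$ when $9\varepsilon u<\Delta$. All these subspaces have dimension at most $r$, so by Proposition 1 the dimensions in each pair sum to at most $r$. On the other hand, the three sums are at least $r+N(36\varepsilon u)-s$, $r+n(36\varepsilon u)-s$ and $2r-s$, respectively.

(b) By (3) and (5), $Q[x]\leqslant(h+\varepsilon u)|x|^2$ on $\mathcal S$. So $\mathcal S\cap\mathcal L(h+\varepsilon u)=\{0\}$.

(c) Put $w=36\varepsilon u$, and let $x\in\mathcal V_\varepsilon\cap\mathcal L(w)^\perp$ be a unit vector. Its component in $\hat{\mathcal V}$ has squared norm at most $1/4$. Since $Q[x]\leqslant w$, so does its component along the $\hat v_j$ with $\lambda_j<t-4w$. Hence $\mathcal V_\varepsilon\cap\mathcal L(w)^\perp$ projects injectively into $\mathcal M(4w)\cap\hat{\mathcal V}^\perp$. Also $\dim(\mathcal M(4w)\cap\hat{\mathcal V})=r-N(4w)$. Thus $M(4w)\leqslant N(w)+n(w)+g(\varepsilon)\leqslant3s$ by (a).

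(d) Take $\varepsilon=1/4$. We may assume $g(\varepsilon)<r$. Let $a$ be the maximum of $P[\cdot]$ on the unit sphere of $\hat{\mathcal V}_\varepsilon$, and $b$ the maximum of $Q[\cdot]$ on that of $\mathcal V_\varepsilon$. By (3), $b\leqslant a/4+z^2$.

The operator $\mathbb P_{\hat V}(I-\mathbb P_V)$ is Hermitian on $\hat{\mathcal V}_\varepsilon$, with eigenvalues at least $3/4$. So a unit vector attaining $a$ equals $\mathbb P_{\hat V}y$, where $y=e-\mathbb P_Ve$, $e\in\hat{\mathcal V}_\varepsilon$ and $|y|^2\leqslant|e|^2\leqslant2$. By (3) again,

$$a=P[y]\leqslant Q[\mathbb P_Ve]+2z^2\leqslant b/2+2z^2.$$

Hence $a,b<3z^2$. So $\mathcal E(3z^2)$ meets $\hat{\mathcal V}_\varepsilon$ trivially, and $\mathcal L(3z^2)$ meets $\mathcal V_\varepsilon$ trivially. $\square$

The next lemma supplies the examples for both theorems.

**LEMMA 2.** *Assume (1) with $\kappa\geqslant5000$, and let $\rho\in\{2,\varphi\}$. There are a real pair $(X,Z)$ satisfying the constraints of $\mathscr F$ and a number $\tau$ with the following property. The spectral subspace $\mathcal E_+$ of $G$ for the eigenvalues greater than $\tau$ has dimension at least $r$, and*

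$$\|\mathbb P_{\mathcal E_+}V\|_F^2\lesssim\sqrt{\ln\kappa}\,(1+r\Psi_\rho). \tag{6}$$

*For $\rho=2$ the matrices have size $3r\times2r$. For $\rho=\varphi$ they have size at most $4r\times3r$, we have $\tau=\beta^2$, and $G$ has $O(\ln\kappa)$ distinct eigenvalues.*

*Proof.* Put

$$\mu_0=z^2/2500,\qquad k_l=\tfrac12\rho^{-l/2},\qquad\mu_l=\tfrac14k_l^2\mu_{l-1}=\mu_0\,16^{-l}\rho^{-l(l+1)/2}.$$

Let $L\geqslant0$ be the largest integer with $\mu_L\geqslant2\Delta$. Then $L=\sqrt{2\log_\rho\kappa}+O(1)$.

*Step 1: the coordinates.* We index the columns by sites of two kinds. The $x$-sites will span $\mathcal V$, and the $y$-sites will span $\mathcal V^\perp$. A *tree* has levels $0,\dots,L$. Level $0$ consists of an $x$-site, called the root, paired with a $y$-site. Level $l\geqslant1$ is built in two stages.

1. Every non-root site of level $l-1$ receives one child, of the opposite kind.
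2. If $\rho=2$, every child is paired with a new site of the opposite kind on level $l$. If $\rho=\varphi$, this is done only for the children that are $x$-sites.

For $\rho=2$, level $l\geqslant1$ has $2^{l-1}$ sites of each kind. For $\rho=\varphi$, it has $F_l$ $x$-sites and $F_{l+1}$ $y$-sites, where $F_l$ is the $l$-th Fibonacci number. In both cases level $l$ contains at most $\rho^l$ children, and the tree has at least $\rho^{L-2}$ $x$-sites.

List the sites of disjoint trees, tree by tree and level by level, keeping paired sites adjacent. Stop after the $r$-th pair. Every $x$-site is paired, so exactly $r$ of them are kept. They come from $\nu\leqslant1+r\rho^{2-L}$ trees. Unpaired sites occur only for $\rho=\varphi$, and they are children of $x$-sites. The total number of sites is therefore $2r$ for $\rho=2$, and at most $3r$ for $\rho=\varphi$. From now on, order the coordinates with the $x$-sites first.

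*Step 2: the Gram matrix.* Let $J$ be diagonal, with entry $3\mu_0$ at a root, $\mu_l$ at a $y$-site of level $l$, and $-\mu_l$ at a non-root $x$-site of level $l$. Define $K$ by $Ke_i=k_le_{i'}$ if site $i$ has a retained child $i'$ on level $l$, and $Ke_i=0$ otherwise. Then

$$\|K\|_2\leqslant\tfrac12,\qquad\|K\|_F^2\leqslant\nu L/4.$$

Put $R=I+K$ and $Y=RJR^T$. The only off-diagonal entries of $Y$ join a child on level $l$ to its parent, and they equal $\pm k_l\mu_{l-1}=\pm2\sqrt{\mu_l\mu_{l-1}}$. In particular, the blocks $Y_{11}$ and $Y_{22}$ are diagonal. We have $Y_{ii}=J_{ii}-4J_{ii}=-3J_{ii}$ at a child, and $Y_{ii}=J_{ii}$ elsewhere. Hence every pair $(x,y)$ on level $l$ satisfies

$$Y_{xx}-Y_{yy}=2\mu_l. \tag{7}$$

Let $\eta=3\mu_0$ if $\rho=2$, and $\eta=0$ if $\rho=\varphi$. Put $\tau=\beta^2+\eta$ and $G=\tau I+Y$.

*Step 3: realization in $\mathscr F$.* For each pair $(x,y)$ we have $0\leqslant\eta+Y_{yy}\leqslant4\mu_0$. Let $B$ have the entry $b_y=(\eta+Y_{yy})^{1/2}$ in position $(x,y)$, and zeros elsewhere. Put

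$$\Gamma=G-[\alpha I_r\ \ B]^T[\alpha I_r\ \ B].$$

We claim that $\Gamma\succeq0$. Note that $\beta^2\geqslant\alpha^2/2$ and $\sqrt{\mu_0}\leqslant\alpha/50$ by (1).

The block $\Gamma_{22}$ is diagonal. Its entry is $\beta^2$ at a paired site and $\beta^2-3\mu_l\geqslant\beta^2/2$ at an unpaired one. By (7), $\Gamma_{11}$ is diagonal with entries $b_y^2+2\mu_l-\Delta$. The Schur complement of $\Gamma_{22}$ is

$$\Big(\Gamma_{11}-\frac{\alpha^2}{\beta^2}BB^T\Big)+\frac{\alpha}{\beta^2}(BY_{21}+Y_{12}B^T)-Y_{12}\Gamma_{22}^{-1}Y_{21}. \tag{8}$$

The first term is diagonal, with entries $2\mu_l-\Delta(1+b_y^2/\beta^2)\geqslant2\mu_l-2\Delta\geqslant\mu_l$.

Let $\Lambda_1$ and $\Lambda_2$ be the diagonal matrices on the $x$-sites and $y$-sites with entry $\sqrt{\mu_l}$ on level $l$. Then $B\Lambda_2=\Lambda_1B$ and $Y_{21}=\Lambda_2H\Lambda_1$. Each row and column of $H$ has at most two nonzero entries, equal to $\pm2$, so $\|H\|_2\leqslant4$. The remaining terms of (8) thus have the form $\Lambda_1E\Lambda_1$ with

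$$\|E\|_2\leqslant\frac{16\alpha\sqrt{\mu_0}}{\beta^2}+\frac{32\mu_0}{\beta^2}\leqslant\frac{32}{50}+\frac{64}{2500}<1.$$

This proves the claim.

Now put $[C\ \ D]=\Gamma^{1/2}$, $X=\alpha I_r\oplus D$ and $Z=\begin{bmatrix}0&B\\C&0\end{bmatrix}$. Then $\hat X^T\hat X=G$, and

$$\|D\|_2^2=\|\Gamma_{22}\|_2\leqslant\beta^2,\qquad\|B\|_2^2\leqslant4\mu_0\leqslant z_{12}^2,\qquad\|C\|_2^2=\|\Gamma_{11}\|_2\leqslant6\mu_0\leqslant z_{21}^2.$$

So the constraints of $\mathscr F$ hold, and the sizes are as stated.

*Step 4: the overlap.* The space $\mathcal E_+$ is the positive spectral subspace of $Y$. By Sylvester's law of inertia, its dimension is at least the number of $y$-sites, hence at least $r$.

We use the multiplicative perturbation argument of Li [5]. If $Yv=\lambda v$ with $\lambda>0$, then $\lambda R^{-1}v=JR^Tv$. At a non-root $x$-site $i$ of level $l$, this gives

$$(\lambda+\mu_l)v_i=\lambda(R^{-1}Kv)_i-\mu_l(K^Tv)_i.$$

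Hence $|v_i|^2\leqslant|(R^{-1}Kv)_i|^2+|(K^Tv)_i|^2$. Sum over these sites and over an orthonormal eigenbasis of $\mathcal E_+$. Each root contributes at most $1$, and $\|R^{-1}\|_2\leqslant2$, so

$$\|\mathbb P_{\mathcal E_+}V\|_F^2\leqslant\nu+5\|K\|_F^2\leqslant(1+r\rho^{2-L})(1+5L/4).$$

This proves (6).

Finally, let $\rho=\varphi$. Apart from the roots, $Y$ is a direct sum of tridiagonal blocks of order at most $L+1$, one for each maximal chain of successive children. Each chain starts at a $y$-site, so its block is determined by its first and last levels. If the list stops on level $l_0$, the last level is $L$, $l_0$ or $l_0-1$. Hence $Y$ has at most $3(L+1)^2+1\lesssim\ln\kappa$ distinct eigenvalues. $\square$

We now prove Theorem 3, starting with the upper bound. For $\kappa<5000$ it follows from $\omega\leqslant r$. Otherwise take $\rho=2$ in Lemma 2 and pad the matrices with zeros. Then $\hat{\mathcal V}\subset\mathcal E_+$, and (6) applies.

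For the lower bound, consider any $(X,Z)\in\mathscr F$. Suppose that $\omega\leqslant1/72$. Then $g(1/72)=0$, so Lemma 1(d) and (a) show that $N$ and $n$ vanish at $3z^22^{-l}$ for every $l$. The last assertion of (a) then gives $r\leqslant0$, which is absurd. Hence

$$\omega>1/72. \tag{9}$$

For $\rho\in\{2,\varphi\}$ and $l\geqslant0$, put

$$\varepsilon_l=\rho^{-l}/36,\quad w_l=3z^2\rho^{-l(l+1)/2},\quad N_l=N(w_l),\quad n_l=n(w_l),\quad g_l=g(\varepsilon_l).$$

Let $L_0=\lceil\sqrt{2\log_\rho\kappa}\,\rceil$, so that $\rho^{L_0}\leqslant2/\Psi_\rho$. Since $w_l=36\varepsilon_lw_{l-1}$ and $w_{L_0}\leqslant3\Delta$, Lemma 1 yields

$$N_0,n_0\leqslant g_0,\qquad N_l,n_l\leqslant N_{l-1}+n_{l-1}+2g_l,\qquad r\leqslant N_{L_0-1}+n_{L_0-1}+2g_{L_0}. \tag{10}$$

For each principal angle $\theta$, the numbers $\varepsilon_l$ below $\cos^2\theta$ sum to at most $\frac\rho{\rho-1}\cos^2\theta$. Therefore

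$$\sum_{l\geqslant0}g_l\rho^{-l}\leqslant100\,\omega. \tag{11}$$

Take $\rho=2$. By (10), $N_l+n_l\leqslant2(N_{l-1}+n_{l-1})+4g_l$, so (11) gives $N_l+n_l\leqslant400\,\omega\,2^l$. The last inequality in (10) now gives $r\lesssim\omega2^{L_0}\lesssim\omega/\Psi_2$. Together with (9), this proves the lower bound. $\square$

## 3. Proof of Theorem 4

We keep the notation of Section 2 and put

$$\ell=\lceil\log_2\kappa\rceil,\qquad m=10^{-6}r/\ell^2,\qquad u_l=3z^22^{-l}.$$

Consider two conditions. Both can be checked from the singular values of $\hat X$.

**(C1)** $h>0$ and $M(h/400)\leqslant m$.

**(C2)** Some $u\in\{u_1,\dots,u_\ell\}$ satisfies $N(u)-N(2u)\geqslant5m$ and $M(u/400)\leqslant r$.

The first lemma says that the SVD is good enough unless both conditions hold.

**LEMMA 3.** *If (C1) fails, then $\omega(V,\hat V)\gtrsim m\Psi_\varphi$. If (C2) fails, then $\omega(V,\hat V)>m$.*

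*Proof.* Use (10) and (11) with $\rho=\varphi$. If $j\geqslant1$ and $w_j\geqslant2h$, then $h+\varepsilon_jw_{j-1}\leqslant w_j$. So Lemma 1(b) gives the stronger inequality $n_j\leqslant N_{j-1}+g_j$. Since $\varphi^2=\varphi+1$, we obtain

$$\varphi N_j+n_j\leqslant\varphi\,(\varphi N_{j-1}+n_{j-1})+5g_j.$$

Let $l$ be the least index for which $w_l<2h$ or $l=L_0$. Then $l\geqslant1$, because $h\leqslant z^2$. By the last inequality and (11),

$$N_{l-1}+n_{l-1}\leqslant500\,\omega\,\varphi^{l-1}\lesssim\omega/\Psi_\varphi.$$

If $l=L_0$, then (10) gives $m\leqslant r\lesssim\omega/\Psi_\varphi$. Otherwise $w_l<2h$, and in particular $h>0$. Apply Lemma 1(c) with $u=w_{l-1}$ and $\varepsilon=\varepsilon_l/3200$. Here $144\varepsilon u=w_l/800<h/400$ and $g(\varepsilon)\lesssim\omega/\Psi_\varphi$. So if (C1) fails, then $m<M(h/400)\lesssim\omega/\Psi_\varphi$. This proves the first assertion.

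For the second, suppose that $\omega\leqslant m$. Let $l$ be the least index in $\{1,\dots,\ell\}$ for which $N(u_l)-N(u_{l-1})\geqslant5m$ or $l=\ell$. By Lemma 1(d), $N(u_0)$ and $n(u_0)$ are at most $4m$. Hence $N(u_j)\leqslant5\ell m$ for $j<l$. Lemma 1(a) with $\varepsilon=1/72$ gives $n(u_j)\leqslant n(u_{j-1})+5\ell m+144m$ for $1\leqslant j<l$. Therefore

$$N(u_{l-1})+n(u_{l-1})\leqslant154\,\ell^2m.$$

If $l=\ell$, then $9u_{\ell-1}/72<\Delta$, and Lemma 1(a) gives $r\leqslant154\ell^2m+144m<r$. So $l<\ell$, and $N(u_l)-N(2u_l)\geqslant5m$. Finally, Lemma 1(c) with $u=u_{l-1}$ and $\varepsilon=1/115200$ gives

$$M(u_l/400)\leqslant3\,(154\,\ell^2m+230400\,m)\leqslant r.$$

Thus (C2) holds. $\square$

The second lemma provides a different estimator for the remaining observations.

**LEMMA 4.** *Suppose that (C2) holds with the value $u$, and that either (C1) holds or $p_2=2r$. Then at most $r$ indices $j\leqslant2r$ satisfy $|\lambda_j-t|>u/400$. If $\tilde V$ consists of $r$ of the vectors $\hat v_1,\dots,\hat v_{2r}$ and includes all those with such indices, then*

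$$\tilde\omega:=\omega(V,\tilde V)\geqslant m/800.$$

*Proof.* Let $\mathcal R$ be the span of the $\hat v_j$ with $j>2r$. By (2), these indices satisfy $t-\lambda_j\geqslant h$. So if $w<h$ or $p_2=2r$, then $M(w)$ is the number of $j\leqslant2r$ with $|\lambda_j-t|>w$. Under (C1),

$$N(h/400)\leqslant M(h/400)\leqslant m<N(u),$$

so $u<h/400$. The first assertion now follows from (C2).

Next we show that, on a subspace of $\mathcal V$ of codimension at most $2m$,

$$|\mathbb P_{\mathcal R}x|^2\leqslant\tfrac{12}{400}|x|^2. \tag{12}$$

This is trivial if $p_2=2r$. Under (C1), put $w=h/400$. The space $\mathcal M(w)\cap\mathcal V^\perp$ has dimension at least $r-m>0$, and its unit vectors satisfy $Q[y]\leqslant w$. The space $\mathcal L(12w)\cap\mathcal E(w)^\perp$ has dimension at least $n(12w)-m$, and its unit vectors satisfy $P[x]\leqslant w$ and $Q[x]>12w$. So (4) fails on this pair, and Proposition 1 forces $n(12w)\leqslant2m$. For $x\in\mathcal V\cap\mathcal L(12w)^\perp$ we have $h|\mathbb P_{\mathcal R}x|^2\leqslant Q[x]\leqslant12w|x|^2$, which is (12).

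At most $400\tilde\omega$ principal angles between $V$ and $\tilde V$ have squared cosine above $1/400$. Put $\mathcal M=\mathcal M(u/400)$. Its orthogonal complement is spanned by $\mathcal R$ and some columns of $\tilde V$. Hence there is a subspace $\mathcal V'\subset\mathcal V$, of codimension $d\leqslant2m+400\tilde\omega$, on which

$$|x-\mathbb P_{\mathcal M}x|^2\leqslant\tfrac{13}{400}|x|^2. \tag{13}$$

Define

$$\mathcal S=\mathcal V'\cap\mathcal E(2u)^\perp,\qquad\mathcal T=\big(\mathcal E(u)\oplus\mathbb P_{\mathcal M}\mathcal V'\big)\cap\mathcal V^\perp.$$

By (13), $\mathbb P_{\mathcal M}$ is injective on $\mathcal V'$. Thus

$$\dim\mathcal S\geqslant r-d-N(2u),\qquad\dim\mathcal T\geqslant N(u)-d. \tag{14}$$

For a unit vector $x\in\mathcal S$, (13) gives

$$P[x]\leqslant\frac u{400}+2u\cdot\frac{13}{400}=\frac{27u}{400}.$$

Write a unit vector $y\in\mathcal T$ as $y=e+f$, where $e\in\mathcal E(u)$, $f=\mathbb P_{\mathcal M}x'$ and $x'\in\mathcal V'$. Since $y\perp x'$ and $e\perp f$, (13) gives

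$$|f|^2=|e^H(x'-f)|\leqslant|e|\,|f|.$$

Hence $|e|^2\geqslant1/2$. It follows that $P[y]\geqslant u/2$, while $Q[y]=Q[f]\leqslant u/400$.

As $6\cdot28/400<1/2$, inequality (4) fails on $(\mathcal S,\mathcal T)$. If $N(u)-N(2u)>2d$, then by (14) and $N(u)\leqslant r$ both spaces would be nonzero, with dimensions summing to more than $r$. This contradicts Proposition 1. So $5m\leqslant2d\leqslant4m+800\tilde\omega$. $\square$

We can now prove Theorem 4.

(i) Use the estimator of Lemma 4 when (C1) and (C2) both hold, and use $\hat V$ otherwise. By Lemmas 3 and 4, the overlap is $\gtrsim m\Psi_\varphi\gtrsim r\Psi_\varphi/\ln^2\kappa$ throughout $\mathscr F$. Also $\Omega\geqslant\Omega_{\rm svd}\geqslant1/72$ by (9), whose proof did not use $p_1\geqslant3r$.

(ii) We may assume $\kappa\geqslant5000$. As in [3, 7], we use pairs that produce the same observation. Here the pairs form an orbit of the symmetry group of that observation.

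Take $(X,Z)$ from Lemma 2 with $\rho=\varphi$. For each distinct eigenvalue $\lambda\leqslant\beta^2$ of $G$, let $\mathcal K_\lambda$ be its eigenspace, and replace $(X,Z)$ by $(X\oplus0,\ Z\oplus\sqrt\lambda\,I_r)$. This only adds a direct summand of norm at most $\beta$ to $D$. So the constraints of $\mathscr F$ still hold, and $V$ and $\mathcal E_+$ are unchanged. The resulting matrices have $O(r\ln\kappa)$ rows and columns. For $c_0$ large enough, we can pad them with zeros to size $p_1\times p_2$.

Let $\tilde V$ be the value of an arbitrary estimator at this $\hat X$. For each such $\lambda$, the $\lambda$-eigenspace of $\hat X^H\hat X$ now has dimension at least $\dim\mathcal K_\lambda+r$. So some unitary map of this eigenspace sends $\mathcal K_\lambda$ to a subspace orthogonal to $\tilde V$. Let $W$ be the direct sum of these maps and of the identity on the other eigenspaces.

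The matrices $\hat XW^H$ and $\hat X$ have the same Gram matrix. Hence $W'\hat XW^H=\hat X$ for some unitary $W'$. In the real case, both $W$ and $W'$ can be taken real. The pair $(W'XW^H,W'ZW^H)$ belongs to $\mathscr F$, produces the observation $\hat X$, and has right singular vectors $WV$. Since $\mathcal V\subset\mathcal E_+\oplus\bigoplus_\lambda\mathcal K_\lambda$, inequality (6) gives

$$\omega(WV,\tilde V)=\|\tilde V^H\mathbb P_{\mathcal E_+}V\|_F^2\leqslant\|\mathbb P_{\mathcal E_+}V\|_F^2\lesssim\sqrt{\ln\kappa}\,(1+r\Psi_\varphi).$$

(iii) Use the estimator of Lemma 4 when (C2) holds, and use $\hat V$ otherwise. By Lemmas 3 and 4, the overlap is at least $m/800\gtrsim r/\ln^2\kappa$ throughout $\mathscr F$. $\square$
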